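# Globally Stabilizing Data-Driven MPC for Lipschitz Dictionary Systems under a Hautus Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider plants $x_{k+1}=A_1x_k+A_2Q(x_k)+Bu_k+d_k$ with unknown matrices and a known dictionary satisfying $|Q(x)|\le|Cx|$. Existing data-driven model predictive control (MPC) for this class uses a quadratic Lyapunov function and a feedback that is linear in the dictionary. We show that neither is needed. If $(A_1+A_2\Delta C,B)$ is stabilizable for every complex contraction $\Delta$, then for every continuous $Q$ obeying the bound, the undisturbed plant can be steered exponentially to the origin from every state. No matching, invertibility or triangular structure is assumed. When the bound holds for the increments of $Q$, we find the exact limit. Every previewed trajectory can be tracked exponentially, for every such $Q$, if and only if a dual difference inclusion has no nonzero bounded solution. In this incremental case, suppose that all matrices consistent with full-rank noisy data pass the dual test. A derivative-free MPC scheme then achieves global exponential input-to-state stability with a bounded number of convex steps per sample, although its planning problem is nonconvex. In an example, the admissible nonlinearity is exponentially larger in the state dimension than any feedback linear in the dictionary can tolerate.

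## 1. Introduction

Data-driven min–max MPC computes a feedback for all models that explain a noisy experiment [2, 3]. Wei et al. [1] recently carried this approach over to nonlinear plants that are linear in a known dictionary $Z(x)=(x,Q(x))$. As in related designs [4, 5], the input has the form $u=KZ(x)$ and is certified by a quadratic Lyapunov function. The authors identify both restrictions as sources of conservatism and leave their removal open.

Behind this lies a basic question. What must the data show for global stabilization to be possible at all, and can a tractable controller reach that limit? For linear plants, a compact model set admits one stabilizing controller exactly when each member passes the Hautus test [6]. For nonlinear plants there are two obstacles.

The first is to decide stabilizability. Hautus-type conditions are known for special structures, such as continuous-time conewise linear systems with an invertible transfer matrix [10]. Control contraction metrics [11] are more general, but they require a search for a state-dependent metric. In nonlinear MPC, incremental stabilizability is commonly assumed [12].

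The second is that planning with a nonlinear model is nonconvex. Guarantees for schemes with a fixed number of iterations per sample are typically local [13, 14]. The global results in [15, 16] rely on feedback linearizability or a related surjectivity property.

This paper addresses both obstacles without structural assumptions. The designs in [1, 4] treat future values of $Q$ as adversarial, although $Q$ is known. Planning with $Q$ replaces their Lyapunov inequality by a much weaker condition. The contributions are as follows.

- **c1)** We give a dual test that is necessary and sufficient for exponential tracking with preview, over all dictionaries obeying an incremental quadratic constraint. It also suffices for steering to the origin under the non-incremental constraint (Theorem 1).
- **c2)** We prove that the linear Hautus test over complex gains implies the dual test (Theorem 2). It holds whenever the Lyapunov inequality of [1] does, and a sufficient linear matrix inequality (LMI) certifies it from noisy data.
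- **c3)** Under the incremental constraint, we give an MPC scheme that is globally exponentially input-to-state stable whenever all consistent models pass the dual test. Its number of steps per sample is bounded by a polynomial in a condition number, whatever the state. If the test fails, no controller can guarantee tracking for all plants that fit the data and the constraint (Theorem 3).

Several tools are borrowed. For $B=0$, Theorem 2 reduces to the complex version of Aizerman's conjecture [7]. Its hypothesis is a structured form of the distance to uncontrollability [8]. Freezing a nonlinearity and applying a fixed-point theorem goes back to [9]. Deriving uniform estimates from the absence of bounded solutions follows [18]. Our descent direction adapts the least-norm subgradient of Goldstein [17], and the estimator is a dead-zone projection algorithm, analyzed in the spirit of [19].

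Section 2 describes the plant and the data. Section 3 characterizes stabilizability, and Section 4 presents the controller and its guarantees. Section 5 gives examples, and Section 6 concludes.

*Notation:* $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the spectral norm and $\|\cdot\|_F$ the Frobenius norm. A contraction is a matrix with $\|\Delta\|\le1$, real unless stated otherwise. The transpose $^\top$ does not conjugate, and $e_i$ is a standard basis vector. For sequences, $\|r\|_\beta^2=\sum_{t\ge0}\beta^{2t}|r_t|^2$.

## 2. System Representation

We consider the system

$$x_{k+1}=A_sZ(x_k)+B_su_k+d_k,\qquad Z(x)=\begin{bmatrix}x\\Q(x)\end{bmatrix},\tag{1}$$

with $x_k\in\mathbb R^{n_x}$ and $u_k\in\mathbb R^{n_u}$. The dictionary $Q$ is known and $\theta_s=[A_s\ B_s]$ is unknown. A candidate model is written $\theta=[A_1\ A_2\ B]$.

**Assumption 1 (Nonlinearities).** $Q$ is continuous and, for a known matrix $C$,
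$$|Q(x)|\le|Cx|\quad\text{for all }x.\tag{2}$$

The tracking results and the tractable controller use the following stronger form.

**Assumption 2 (Incremental bound).** $Q(0)=0$ and
$$|Q(x)-Q(x')|\le|C(x-x')|\quad\text{for all }x,x'.\tag{3}$$

**Remark 1.** The constraint in [1] is $-x^\top Wx+2x^\top SQ+Q^\top GQ\le0$. For $G\succ0$, replace $Q$ by $G^{1/2}Q+G^{-1/2}S^\top x$. This leaves the model class unchanged and gives (2) with $C^\top C=W+SG^{-1}S^\top$. Assumption 2 requires no differentiability. It covers sines, saturations and ReLU units.

An offline experiment provides $\bar x_0,\dots,\bar x_N$ and $\bar u_0,\dots,\bar u_{N-1}$. Let $\bar\zeta_k=(Z(\bar x_k),\bar u_k)$.

**Assumption 3 (Data).** The offline disturbances satisfy $|\bar d_k|\le\varpi$ for a known $\varpi$. The matrix $[\bar\zeta_0\ \cdots\ \bar\zeta_{N-1}]$ has full row rank.

The set of consistent models,
$$\mathcal S=\{\theta:\ |\bar x_{k+1}-\theta\bar\zeta_k|\le\varpi,\ \ 0\le k<N\},\tag{4}$$
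is then convex and compact, and it contains $\theta_s$. Put $\ell=(1+\|C\|^2)^{1/2}$, and fix $a\ge1$ with $\ell\|\theta\|\le a$ on $\mathcal S$. Then
$$\big\|[A_1+A_2\Delta C\ \ \ B]\big\|\le a\tag{5}$$
for every $\theta\in\mathcal S$ and every real or complex contraction $\Delta$.

A *trajectory* is a solution with $d=0$. A plant is *incrementally stabilizable* if there are $M$ and $\rho\in(0,1)$ such that, for every trajectory $(x^*,u^*)$ and every $x_0$, some trajectory from $x_0$ satisfies
$$|x_k-x_k^*|+|u_k-u_k^*|\le M\rho^k|x_0-x_0^*|,\qquad k\ge0.\tag{6}$$
The input may depend on future values of the reference. The plant is *stabilizable* if this property holds for $(x^*,u^*)=0$.

**Problem 1.** Determine when the data and the bound (3) guarantee incremental stabilizability. In that case, construct a tractable controller that achieves (6) for every $\theta_s\in\mathcal S$ and is robust to online disturbances.

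## 3. Stabilizability in the Noise-free Case

Throughout this section, $\theta\in\mathcal S$ is fixed and $d=0$.

### 3.1 The dual test and a min–max iteration

A *dual trajectory* is a sequence $(p_t)_{t\ge0}$ such that, for some vectors $b_t$,
$$p_t=A_1^\top p_{t+1}+C^\top b_t,\qquad|b_t|\le|A_2^\top p_{t+1}|,\qquad B^\top p_t=0.\tag{7}$$
We say that $\theta$ passes the **dual test** if the only bounded real dual trajectory is zero. If the test fails, a time shift gives a bounded dual trajectory with $p_0\ne0$.

The inequality in (7) means that $b_t=\Delta_t^\top A_2^\top p_{t+1}$ for a contraction $\Delta_t$. With these contractions and any input,
$$x_{t+1}=(A_1+A_2\Delta_tC)x_t+Bu_t\quad\Longrightarrow\quad p_t^\top x_t=p_0^\top x_0.\tag{8}$$

Let $g(p,p')$ be the least-norm element of the compact convex set
$$\mathcal G(p,p')=\big\{\big(-B^\top p,\ p-(A_1+A_2\Delta C)^\top p'\big):\ \|\Delta\|\le1\big\}.$$
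It is computed by projecting $p-A_1^\top p'$ onto the ellipsoid $\{C^\top b:|b|\le|A_2^\top p'|\}$. When $C$ is a multiple of the identity, this is soft thresholding.

The function $|g|$ is continuous and positively homogeneous, and (7) says that $g(p_t,p_{t+1})=0$. Define the *margin*
$$\sigma(\theta)=\inf\Big\{\Big(\sum_{t\ge0}|g(p_t,p_{t+1})|^2\Big)^{1/2}:\ p\text{ finitely supported},\ \sum_{t\ge0}|p_t|^2=1\Big\}.$$
Replacing $\theta$ by $\theta'$ changes $|g(p,p')|$ by at most $\|\theta-\theta'\|(|p|+\ell|p'|)$. Hence $\sigma$ is Lipschitz in $\theta$.

We allow time-varying dictionaries $Q_t$, because tracking leads to them. Given $\tilde x_0$, a *plan* is a finitely supported sequence $\omega_t=(\tilde u_t,\tilde x_{t+1})$, $t\ge0$. Its *residual* is
$$r_t=\tilde x_{t+1}-A_1\tilde x_t-A_2Q_t(\tilde x_t)-B\tilde u_t.$$
For $s\in(0,1]$, put $\beta=1+s/a\le2$ and $L=1+a\beta$. The *min–max iteration* is
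$$\omega^+=\omega-L^{-2}h,\qquad h_t=g(r_t,\beta^2r_{t+1}).\tag{9}$$
The residual is evaluated with the true dictionary. The direction is the one of steepest descent against the worst admissible slopes. Each iteration lengthens the plan by at most one stage.

**Lemma 1 (Global linear convergence).** Let every $Q_t$ satisfy Assumption 2. If $\sigma(\theta)\ge2s$, then every plan satisfies
$$\|h\|_\beta\ge s\|r\|_\beta.\tag{10}$$
Whenever (10) holds,
$$\|r^+\|_\beta^2\le\Big(1-\frac{s^2}{L^2}\Big)\|r\|_\beta^2,\qquad\|\omega^+-\omega\|_\beta\le\frac2s\big(\|r\|_\beta-\|r^+\|_\beta\big).\tag{11}$$

**Proof.** Put $p_t=\beta^tr_t$. By homogeneity and (5),
$$\beta^t|h_t|=|g(p_t,\beta p_{t+1})|\ge|g(p_t,p_{t+1})|-(\beta-1)a|p_{t+1}|.$$
Since $(\beta-1)a=s$, the triangle inequality gives (10).

By (3), there are contractions $\Delta_t$ with $Q_t(\tilde x_t^+)-Q_t(\tilde x_t)=\Delta_tC(\tilde x_t^+-\tilde x_t)$. Write $F_t=A_1+A_2\Delta_tC$ and $h_t=(h_t^u,h_t^x)$, and set $h^x_{-1}=0$. Then, exactly,
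$$r^+=r-L^{-2}w,\qquad w_t=h_t^x-F_th_{t-1}^x-Bh_t^u.$$
By (5), $\|w\|_\beta\le L\|h\|_\beta$. Reordering the sum gives
$$\sum_t\beta^{2t}r_t^\top w_t=\sum_t\beta^{2t}\big\langle(-B^\top r_t,\ r_t-\beta^2F_{t+1}^\top r_{t+1}),\ h_t\big\rangle.$$
The first entry of each inner product lies in the convex set $\mathcal G(r_t,\beta^2r_{t+1})$, whose least-norm element is $h_t$. Each inner product is therefore at least $|h_t|^2$. It follows that
$$\|r^+\|_\beta^2\le\|r\|_\beta^2-L^{-2}\|h\|_\beta^2.$$
With (10), this proves the first inequality in (11). For $r\neq0$ it also gives
$$\|r\|_\beta-\|r^+\|_\beta\ge\frac{\|h\|_\beta^2}{2L^2\|r\|_\beta}\ge\frac s2\|\omega^+-\omega\|_\beta.$$
If $r=0$, then $h=0$ and there is nothing to prove. ∎

### 3.2 An exact characterization

**Theorem 1 (Exactness of the dual test).** The following statements are equivalent.

- i) $\theta$ passes the dual test.
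- ii) $\sigma(\theta)>0$.
- iii) For every time-invariant $Q$ satisfying Assumption 2, the plant is incrementally stabilizable.
- iv) For every sequence $(Q_t)$ of dictionaries satisfying Assumption 1, the plant is stabilizable.

If i) fails, the dictionary violating iii) can be chosen to agree, on any given bounded set, with any given $Q^0$ satisfying Assumption 2.

**Proof.** *i) ⇒ ii).* We claim that there is an integer $j\ge1$ such that all vectors $p_0,\dots,p_j$ satisfy
$$|p_0|\le\tfrac12\max_{t\le j}|p_t|+j\max_{t<j}|g(p_t,p_{t+1})|.\tag{12}$$
Otherwise, take a violating tuple for each $j$ and scale it so that $\max_t|p_t|=1$. Then $|p_0|>1/2$ and $|g(p_t,p_{t+1})|<1/j$. A diagonal subsequence converges to a nonzero bounded dual trajectory, contrary to i).

Let $p$ be finitely supported, put $\mu=(2/3)^{1/j}$, and define
$$P_i=\sup_{t\ge i}\mu^{t-i}|p_t|,\qquad D_i=\sup_{t\ge i}\mu^{t-i}|g(p_t,p_{t+1})|.$$
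Applying (12) at each time $t\ge i$ gives $P_i\le\frac34P_i+\frac32jD_i$. Thus $|p_i|\le6jD_i$. Also,
$$\sum_iD_i^2\le(1-\mu^2)^{-1}\sum_t|g(p_t,p_{t+1})|^2.$$
Hence $\sigma(\theta)\ge\sqrt{1-\mu^2}/(6j)$.

*ii) ⇒ iii).* Choose $s\in(0,1]$ with $2s\le\sigma(\theta)$. Let $(Q_t)$ satisfy Assumption 2, and run (9) from $\omega=0$. The initial residual has norm at most $a|\tilde x_0|$. By (11), the iterates converge in $\|\cdot\|_\beta$ to a sequence with zero residual and
$$\|\omega\|_\beta\le(2a/s)\,|\tilde x_0|.\tag{13}$$
The tracking error obeys the plant equation with the dictionaries
$$Q_t(\xi)=Q(x_t^*+\xi)-Q(x_t^*),\tag{14}$$
which satisfy Assumption 2. Thus (6) holds with $\rho=1/\beta$.

*ii) ⇒ iv).* Fix $x_0$ and a horizon $H$. For a tuple of contractions $\boldsymbol\Delta=(\Delta_0,\dots,\Delta_{H-1})$, consider the linear system in (8). Let $x_t(\boldsymbol\Delta)$ be its trajectory minimizing
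$$\sum_{t<H}\beta^{2t}\big(|u_t|^2+|x_{t+1}|^2\big).$$
This is a strictly convex quadratic problem in $u$, so the minimizer is continuous in $\boldsymbol\Delta$. Applying (13) to linear dictionaries shows that the minimum is at most $(2a/s)^2|x_0|^2$.

Associate with $\boldsymbol\Delta$ the set of tuples of contractions $\boldsymbol\Delta'$ such that
$$\Delta_t'Cx_t(\boldsymbol\Delta)=Q_t(x_t(\boldsymbol\Delta)),\qquad t<H.$$
This set is convex, and it is nonempty by (2). The correspondence has a closed graph and maps a compact convex set into itself. Kakutani's theorem gives a fixed point. At that point, $x_t(\boldsymbol\Delta)$ is a trajectory of the nonlinear plant. Letting $H\to\infty$ along a diagonal subsequence yields an infinite trajectory satisfying (13).

*iv) ⇒ i).* Let $p$ be a bounded dual trajectory with contractions $\Delta_t$. Take $Q_t(x)=\Delta_tCx$ and $x_0=p_0$. By iv) and (8), $|p_0|^2=p_t^\top x_t\to0$. The same argument applies to every shift of $p$, so $p=0$.

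*iii) ⇒ i), and the last claim.* Let $p$ be a bounded dual trajectory with $p_0\ne0$ and contractions $\Delta_t$. By (3), $Q^0=\phi^0\circ C$, where $\phi^0$ is 1-Lipschitz on the range of $C$ and $\phi^0(0)=0$. Choose $R>0$ such that $|Cx|\le R$ on the given bounded set. We construct a violating dictionary in four steps.

*Step 1: degenerate cases.* Suppose that $(A_1,B)$ is not stabilizable. Then $v^\top A_1=zv^\top$ and $v^\top B=0$ for some $v\ne0$ and $|z|\ge1$. Let $Q(x)$ be $\phi^0$ evaluated at the projection of $Cx$ onto the ball of radius $R$. Every trajectory then satisfies
$$|v^\top x_k|\ge|v^\top x_0|-kR|A_2^\top v|.$$
Fix a large $k$ and scale up an $x_0$ with $v^\top x_0\ne0$. This contradicts (6) for the zero reference.

We may therefore assume that $A_1+BK$ is Schur for some $K$. Suppose that $CA_1^i[A_2\ B]=0$ for all $i\geq0$. Apply $u_t=Kx_t$ to the system in (8). Then $Cx_t=C(A_1+BK)^tx_0\to0$, and hence $x_t\to0$. For $x_0=p_0$, this contradicts (8). So $C(zI-A_1)^{-1}[A_2\ B]$ is not identically zero.

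*Step 2: a trajectory with distinct outputs.* We find $\Delta_*$ with $\|\Delta_*\|\le1/2$ and a trajectory $(x^\circ,u^\circ)$ of $(A_1+A_2\Delta_*C,B)$ whose outputs $y_t=Cx_t^\circ$ are nonzero and pairwise distinct.

If $C(zI-A_1)^{-1}B\not\equiv0$, choose a real $z>1$ outside the spectrum of $A_1$ and a real vector $u$ with $C(zI-A_1)^{-1}Bu\ne0$. Take
$$\Delta_*=0,\qquad u_t^\circ=z^tu,\qquad x_t^\circ=z^t(zI-A_1)^{-1}Bu.$$

Otherwise, some entry $\psi(z)=e_i^\top C(zI-A_1)^{-1}A_2e_j$ is a nonzero strictly proper rational function, so it takes every nonzero value. Choose $\eta\in(0,1/2]$ and $z\in\mathbb C$ with $\eta\psi(z)=1$. By excluding countably many $\eta$, we ensure that $z$ is not zero, a root of unity or an eigenvalue of $A_1$. Put
$$\Delta_*=\eta e_je_i^\top,\qquad\xi=(zI-A_1)^{-1}A_2e_j.$$
Then $(A_1+A_2\Delta_*C)\xi=z\xi$. Take $u^\circ=0$ and $x_t^\circ=\operatorname{Re}(cz^t\xi)$. The numbers $e_i^\top y_t=\operatorname{Re}(cz^t)/\eta$ are nonzero and distinct when $c\in\mathbb C$ avoids countably many lines.

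*Step 3: the dictionary.* Choose scalars $\alpha_1,\alpha_2,\dots$ growing so fast that the centers $\alpha_Hy_t$, $0\le t\le H$, are distinct, have norm at least $10R$, and do not accumulate. Around each center take a ball whose radius is one tenth of the distance to the nearest other center or to $0$. On the ball around $\alpha_Hy_t$, define
$$\phi(y)=\Delta_*\alpha_Hy_t+\Delta_t(y-\alpha_Hy_t).$$
On the ball of radius $R$ around $0$, within the range of $C$, put $\phi=\phi^0$.

On each ball, $|\phi(y)-\Delta_*y|$ is at most $3/2$ times the radius. Let $y,y'$ lie in different balls whose centers are at distance $D$. Both radii are at most $D/10$, so $|y-y'|\ge0.8D$ and
$$|\phi(y)-\phi(y')|\le\tfrac12|y-y'|+0.3D\le|y-y'|.$$
Thus $\phi$ is 1-Lipschitz on its domain. By Kirszbraun's theorem [22], a 1-Lipschitz map from a subset of one Euclidean space into another extends to a 1-Lipschitz map on the whole space. With this extension, $Q=\phi\circ C$ satisfies Assumption 2 and agrees with $Q^0$ on the given set.

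*Step 4: tracking fails.* Suppose that (6) holds for this $Q$. The sequence $\alpha_H(x_t^\circ,u_t^\circ)$, $t\le H$, begins a trajectory $(x^*,u^*)$ of the nonlinear plant. Start at $x_0=x_0^*+\epsilon p_0$. For small $\epsilon>0$, (6) keeps $Cx_t$ in the corresponding balls for $t\le H$. The error then obeys the linear system in (8), so
$$\epsilon|p_0|^2=p_H^\top(x_H-x_H^*)\le M\rho^H\epsilon|p_0|\sup_t|p_t|.$$
This is false for large $H$. ∎

**Remark 2.** Statement iv) includes every time-invariant dictionary satisfying Assumption 1. Necessity is proved for tracking and for time-varying dictionaries. We do not claim that the dual test is necessary for stabilizing only the origin with a time-invariant dictionary.

### 3.3 A Hautus test and its data-based form

We say that $\theta$ passes the **Hautus test** if
$$\operatorname{rank}\,[A_1+A_2\Delta C-zI\ \ \ B]=n_x\quad\text{for all }|z|\ge1\text{ and all complex contractions }\Delta.\tag{15}$$
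This condition concerns linear time-invariant systems, one at a time. It involves no common gain and no common Lyapunov function.

**Theorem 2 (Hautus test).** Condition (15) holds if and only if (7) has no nonzero bounded complex solution. In particular, (15) implies statements i)–iv) of Theorem 1.

**Proof.** If (15) fails with left null vector $v^\top$, then $p_t=z^{-t}v$ is a nonzero bounded solution of (7).

Now assume (15). We claim that, for some integer $j\ge2$, all complex $v,b$ and all $z$ with $1-1/j\le|z|\le2a$ satisfy
$$|v|^2\le j\big(|b|^2-|A_2^\top v|^2\big)+j^2\big(|(zI-A_1^\top)v-C^\top b|^2+|B^\top v|^2\big).\tag{16}$$
Otherwise, take a violation with $|v|^2+|b|^2=1$ for each $j$ and pass to a convergent subsequence. The limit has $|z|\ge1$ and
$$(zI-A_1^\top)v=C^\top b,\qquad B^\top v=0,\qquad|b|\le|A_2^\top v|.$$
Then $v\ne0$ and $b=\Delta^\top A_2^\top v$ for a complex contraction $\Delta$. This contradicts (15).

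Let $p$ be a bounded complex solution of (7). Call $\varrho>0$ *admissible* if $\|p\|_\varrho<\infty$. Boundedness makes $1-1/j$ admissible. Take any admissible $\varrho\in[1-1/j,2a]$ and any $i\ge0$. On the circle $|z|=\varrho$, define the $L^2$ functions
$$v(z)=\sum_{t\ge0}z^tp_{i+t+1},\qquad b(z)=\sum_{t\ge0}z^tb_{i+t}.$$
By (7), $B^\top v=0$ and $(zI-A_1^\top)v-C^\top b=-p_i$.

Average (16) over the circle. By Parseval's identity and (7), the first term on the right has a nonpositive mean. Therefore
$$\sum_{t\ge0}\varrho^{2t}|p_{i+t+1}|^2\le j^2|p_i|^2.$$
For the tails $T_i=\sum_{t\ge i}\varrho^{2t}|p_t|^2$, this gives $T_{i+1}\le c(T_i-T_{i+1})$ with $c=4a^2j^2$. Hence $T_i\le(1+1/c)^{-i}T_0$.

It follows that every positive number up to $\varrho(1+1/c)^{1/4}$ is admissible. The factor does not depend on $\varrho$, so after finitely many repetitions $2a$ is admissible. By (5) and (7), $|p_i|\le a^t|p_{i+t}|$, which tends to zero as $t\to\infty$. Thus $p=0$. ∎

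The next result is in the spirit of the data-based rank tests of [20].

**Corollary 1 (LMI from noisy data).** Let Assumption 3 hold. Suppose that, for each $z$ with $1\le|z|\le a$, there is $\lambda\in\mathbb R^N$, $\lambda\ge0$, such that the Hermitian form
$$\sum_{k=0}^{N-1}\lambda_k\Big(\big|v^\top(\bar x_{k+1}-z\bar x_k)-w^\top Q(\bar x_k)+b^\top C\bar x_k\big|^2-\varpi^2|v|^2\Big)+|b|^2-|w|^2\tag{17}$$
is positive definite in $(v,w,b)$. Then every $\theta\in\mathcal S$ passes the Hautus test.

**Proof.** Let $\theta\in\mathcal S$ violate (15) at $(z,\Delta)$, with left null vector $v^\top\neq0$. By (5), $|z|\le a$. Put $w=A_2^\top v$ and $b=\Delta^\top w$. The expression inside the modulus in (17) equals $v^\top(\bar x_{k+1}-\theta\bar\zeta_k)$, so its modulus is at most $\varpi|v|$. Also $|b|\le|w|$. The form is therefore nonpositive at $(v,w,b)$, a contradiction. ∎

For fixed $z$, (17) is a strict LMI in $\lambda$. A solution remains valid near $z$, so finitely many solutions cover the annulus.

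**Remark 3.** In the coordinates of Remark 1, the programs of [1] are derived from the inequality
$$(A+BK)^\top P(A+BK)+K^\top RK+\operatorname{diag}(E-P+\tau C^\top C,\ -\tau I)\preceq0,\tag{18}$$
where $A=[A_1\ A_2]$, $P,E,R\succ0$ and $\tau\ge0$.

This inequality implies (15). Let $x$ be an eigenvector of $(A+BK)\left[\begin{smallmatrix}I\\ \Delta C\end{smallmatrix}\right]$ with eigenvalue $z$. Evaluating (18) at $(x,\Delta Cx)$ gives $(|z|^2-1)|P^{1/2}x|^2+|E^{1/2}x|^2\le0$, so $|z|<1$. Section 5 shows that the converse fails by a wide margin.

## 4. Data-driven Robust MPC Using Noisy Data

We now return to the unknown plant (1) with online disturbances.

### 4.1 Data-driven MPC in the noisy case

Suppose that every $\theta\in\mathcal S$ passes the dual test. By Theorem 1, continuity of $\sigma$ and compactness of $\mathcal S$, there is $s\in(0,1]$ with $\sigma\ge2s$ on $\mathcal S$. Keep $\beta$ and $L$ from Section 3.1, and set
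$$\kappa=\frac as,\qquad\delta=\frac1{40\kappa^2},\qquad\varepsilon=\frac\delta{3\ell},\qquad m=\Big\lceil\frac{2L^2}{s^2}\ln\frac1\delta\Big\rceil.\tag{19}$$

To track a trajectory of the true plant, let $x_k$ and $u_k$ in the algorithm denote deviations from it, and use the dictionaries (14). To regulate to the origin, take $Q_k=Q$. In both cases, $x_{k+1}=\theta_s\zeta_k+d_k$ with $\zeta_k=(x_k,Q_k(x_k),u_k)$.

**Algorithm 1: Data-driven MPC with min–max iterations.**

Start with any $\hat\theta\in\mathcal S$ and $\omega=0$. At each time $k$:

1. Measure $x_k$. If $k\ge1$, compute $e=x_k-\hat\theta\zeta_{k-1}$. If $|e|>\varepsilon|\zeta_{k-1}|$, perform an *update*: set $\omega=0$ and, if $\zeta_{k-1}\ne0$, replace $\hat\theta$ by the Frobenius projection of $\hat\theta+e\zeta_{k-1}^\top/|\zeta_{k-1}|^2$ onto $\mathcal S$.
2. Run $m$ iterations of (9) with the model $\hat\theta$, the dictionaries $(Q_{k+t})_{t\ge0}$ and $\tilde x_0=x_k$.
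3. Apply $u_k=\tilde u_0$.
4. Shift the plan, $\omega_t\leftarrow\omega_{t+1}$. Find the first $\tau\geq0$ with $\beta^\tau|\tilde x_{\tau+1}|\le\delta\|\omega\|_\beta$. Set $\tilde x_{\tau+1}=0$, and set $\omega_t=0$ for $t>\tau$.

Every step is always well defined, so recursive feasibility is automatic. The algorithm uses neither derivatives of $Q$ nor a bound on the online disturbance.

### 4.2 Closed-loop guarantees

**Theorem 3.** Let Assumptions 2 and 3 hold.

- i) Suppose that every $\theta\in\mathcal S$ passes the dual test, and choose the parameters as in (19). Put $\rho=1-1/(4\kappa)$. There is $M$, depending only on $a$, $\ell$, $s$ and the diameter of $\mathcal S$, such that Algorithm 1 achieves
$$|x_k-x_k^*|+|u_k-u_k^*|\le M\max\Big\{\rho^k|x_0-x_0^*|,\ \max_{j<k}\rho^{k-1-j}|d_j|\Big\}.\tag{20}$$
This holds for every $\theta_s\in\mathcal S$, every trajectory $(x^*,u^*)$ of that plant, every $x_0$ and every disturbance sequence.
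- ii) Each sample then requires $O(\kappa^6\ln(2\kappa))$ evaluations of $Q$ and $g$, and at most one projection onto $\mathcal S$. Tracking requires $O(\kappa^4)$ steps of reference preview. The implied constants are absolute.
- iii) Suppose that some $\theta\in\mathcal S$ fails the dual test. Then there is a dictionary satisfying Assumption 2, with the same data vectors $\bar\zeta_k$, for which no controller achieves (20) with any $M$ and $\rho<1$. This remains true if $\theta$ is known and $d=0$.

**Proof.** *(i) Robust stability.* We work with deviations. Let $\omega$ and $r$ be the plan and its residual at time $k$, just before Step 2. Define
$$V_k=\big(\beta^{-2}|x_k|^2+\|\omega\|_\beta^2\big)^{1/2}+\frac2s\|r\|_\beta.$$
Let $\omega'$ and $r'$ be their values after Step 2. Lemma 1 and (19) give $\|\omega'\|_\beta\le V_k$ and $\|r'\|_\beta\le\delta V_k$. Since $\beta\le2$,
$$|x_k|+|u_k|\le3V_k,\qquad|\zeta_k|\le3\ell V_k.\tag{21}$$
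If $\omega=0$, then $\|r\|_\beta\le a|x_k|$, and hence
$$V_k\le3\kappa|x_k|.\tag{22}$$
We distinguish three types of transition from $k$ to $k+1$. In each, $e=x_{k+1}-\hat\theta\zeta_k$.

*Type 1: no update.* Here $|e|\le\varepsilon|\zeta_k|\le\delta V_k$. Since $x_{k+1}=\tilde x_1'-r_0'+e$, we have $|x_{k+1}-\tilde x_1'|\le2\delta V_k$. The new value of $V$ arises from three operations.

- Shift $\omega'$ and use $\tilde x_1'$ as the initial state. The first term of $V$ is then at most $V_k/\beta$, and the residual norm is at most $\delta V_k$.
- Replace $\tilde x_1'$ by $x_{k+1}$. This adds at most $2\delta V_k$ to the first term and $2a\delta V_k$ to the residual norm.
- Cut the plan as in Step 4. The first term does not increase. The entry $r_\tau$ changes by $-\tilde x_{\tau+1}$, and all later residuals vanish. The residual norm therefore grows by at most $\delta V_k$.

Using $1/\beta\le1-1/(2\kappa)$, we obtain
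$$V_{k+1}\le\Big(\frac1\beta+2\delta+\frac{4(1+a)\delta}s\Big)V_k\le\Big(1-\frac1{2\kappa}+10\kappa\delta\Big)V_k=\rho V_k.$$

*Type 2: an update with $|d_k|\le\varepsilon|\zeta_k|/4$.* Here $\zeta_k\ne0$, since otherwise $e=0$. By (21), $|x_{k+1}|\le(a/\ell+\varepsilon/4)|\zeta_k|\le4aV_k$. Then (22) gives $V_{k+1}\le12a\kappa V_k$.

Let $\Theta=\theta_s-\hat\theta$. We have $\Theta\zeta_k=e-d_k$ and $|d_k|\le|e|/4$, so
$$\Big\|\Theta-\frac{e\zeta_k^\top}{|\zeta_k|^2}\Big\|_F^2=\|\Theta\|_F^2-\frac{|e|^2-2e^\top d_k}{|\zeta_k|^2}\le\|\Theta\|_F^2-\frac{\varepsilon^2}2.$$
Projection onto the convex set $\mathcal S$ does not increase the distance to $\theta_s$. A time interval containing only Types 1 and 2 therefore has at most
$$\nu=\big\lfloor2\operatorname{diam}_F(\mathcal S)^2/\varepsilon^2\big\rfloor$$
transitions of Type 2.

*Type 3: an update with $|d_k|>\varepsilon|\zeta_k|/4$.* Here $|x_{k+1}|\le a|\zeta_k|+|d_k|\le5a|d_k|/\varepsilon$. By (22), $V_{k+1}\le15a\kappa|d_k|/\varepsilon$.

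Now fix $k$. Start just after the last Type 3 transition before $k$, or at time $0$ if there is none. Every later transition multiplies $V$ by at most $\rho$, except for at most $\nu$ that multiply it by at most $12a\kappa$. With (21) and (22), this proves (20) with
$$M=\frac{45a\kappa}\varepsilon\Big(\frac{12a\kappa}\rho\Big)^\nu.$$

*(ii) Computation.* In Step 4, each $t<\tau$ contributes more than $\delta^2\|\omega\|_\beta^2$ to $\|\omega\|_\beta^2$. Hence $\tau\le\delta^{-2}$. Plans and residuals thus have at most $\delta^{-2}+m+2=O(\kappa^4)$ stages. Since $L\le3a$, we have $m=O(\kappa^2\ln(2\kappa))$. The claim follows.

*(iii) Necessity.* Apply the last claim of Theorem 1 with $Q^0=Q$ and the bounded set $\{\bar x_0,\dots,\bar x_N\}$. The resulting plant has the same data vectors and is not incrementally stabilizable. ∎

Under the non-incremental constraint, regulation remains possible if the planning problem is solved exactly.

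**Corollary 2.** Let Assumptions 1 and 3 hold, let $Q$ be globally Lipschitz with any constant, and let every $\theta\in\mathcal S$ pass the dual test. Replace Steps 2–4 by applying the first input of a global minimizer of $\sum_{t<H}(|\tilde x_t|^2+|\tilde u_t|^2)$ for the model $\hat\theta$. For sufficiently large $H$ and then sufficiently small $\varepsilon$, (20) holds for the zero reference with some $M$ and $\rho<1$.

**Proof.** Let $J(x)$ be the minimum. The proof of ii) ⇒ iv) in Theorem 1 gives $J(x)\le\gamma|x|^2$ with $\gamma=1+4\kappa^2$, uniformly in $H$ and $\hat\theta$.

We use the standard argument of [21]. On the optimal trajectory, some stage $1\le t<H$ has $|\tilde x_t|^2\le\gamma|x|^2/(H-1)$. Follow that trajectory from $\tilde x_1$ to $\tilde x_t$ and optimize again. For $H\ge2\gamma^2+1$, this gives
$$J(\tilde x_1)\le J(x)-|x|^2+\frac{\gamma^2|x|^2}{H-1}\le\Big(1-\frac1{2\gamma}\Big)J(x).$$

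For fixed inputs, the square root of the cost is Lipschitz in $x$, uniformly in the inputs and in $\hat\theta$. Hence so is $\sqrt J$. Put $V_k=\sqrt{J(x_k)}$, so that $|(x_k,u_k)|\le V_k\le3\kappa|x_k|$. Thus (21) and (22) hold. For small $\varepsilon$, the Lipschitz bound shows that $V$ contracts by a fixed factor on Type 1 transitions. The rest of the proof of Theorem 3 i) is unchanged. ∎

**Remark 4.** The margin need not be known. Start Algorithm 1 with $s=1$ and check (10) at every iteration. If the check fails, halve $s$, recompute the parameters, set $\omega=0$ and restart Step 2. This cannot happen once $2s\le\min_{\mathcal S}\sigma$. The proof of Theorem 3 uses the margin only through (10), so (20) holds between restarts. Concatenating this bounded number of estimates gives (20) with new constants.

**Remark 5.** For regulation with $|d_k|\le\varpi$, the state constraint $x_k^\top S_xx_k\le1$ of [1] holds whenever $\|S_x\|^{1/2}M\max\{|x_0|,\varpi\}\le1$. The same applies to an ellipsoidal input constraint. We do not claim that this region is maximal or that the cost is min–max optimal. The constants are worst-case bounds: $\kappa$ can be large, and $M$ grows exponentially with $\nu$.

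## 5. Examples

Both examples are analytic and use the following fact. Let $Q$ be bounded and smooth with $Q(0)=0$, and let $u=K_1x+K_2Q(x)$ be globally asymptotically stabilizing. Then $F_\infty=A_1+BK_1$ and the closed-loop Jacobian $F_0$ at the origin both have spectral radius at most one. For $F_0$, this is Lyapunov's indirect method. For $F_\infty$, an eigenvalue outside the unit disk would make some large states diverge. Consequently,
$$|\operatorname{tr}F_0^j-\operatorname{tr}F_\infty^j|\le2n_x\quad\text{for all }j\ge1.\tag{23}$$

### 5.1 An exponential gap

Let $n_x=n\ge4$, and take
$$A_1=2\sum_{i<n}e_ie_{i+1}^\top,\qquad B=e_n,\qquad\|A_2\|\le1,\qquad C=cI.$$
There is one input, while the nonlinearity may depend on every state and enter every equation.

If $B^\top v=0$, then $|A_1^\top v|=2|v|$. Also, by the largest eigenvalue of a path on $n-1$ vertices,
$$|\langle v,A_1^\top v\rangle|\le2\sum_{i\le n-2}|v_i||v_{i+1}|\le2\cos(\pi/n)|v|^2.$$
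Therefore
$$|(zI-A_1^\top)v|^2\ge\big(|z|^2-4|z|\cos(\pi/n)+4\big)|v|^2\ge4\sin^2(\pi/n)|v|^2.$$
The Hautus test thus holds for $c<2\sin(\pi/n)$. By continuity of $\sigma$, the dual test holds on $\mathcal S$ once the diameter of $\mathcal S$ is small enough.

Now take $A_2=e_{n-1}$ and $Q(x)=c\sin x_1$. Then $F_0=F_\infty+c(e_{n-1}+K_2e_n)e_1^\top$. Expand the traces of the $(n-1)$th powers as sums over closed walks. A walk that uses a modified entry visits vertex 1. The only such closed walks of length $n-1$ traverse the cycle $1\to2\to\cdots\to n-1\to1$. Hence
$$\operatorname{tr}F_0^{n-1}-\operatorname{tr}F_\infty^{n-1}=(n-1)2^{n-2}c.$$

For $c>2^{4-n}$, this violates (23). No law $u=KZ(x)$ is then globally stabilizing, even with exact data, and (18) is infeasible. The admissible size of the nonlinearity thus grows from at most $2^{4-n}$ to at least $2\sin(\pi/n)$.

### 5.2 Flexible-joint robot

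The benchmark of [1] has $Q(x)=\sin x_3$, so we may take $C=e_3^\top$. Its input matrix is a nonzero multiple of $e_2$. Further, $A_2=-T_s\chi e_4$, where $T_s$ is the sampling period and $\chi$ is the gravitational load divided by the link inertia.

A left null vector in (15) has $v_2=0$. Columns 2, 1 and 4 then give $v_1=0$, $v_4=0$ and $v_3=0$, in that order. The Hautus test therefore holds for all positive values of the physical parameters.

The third row of $F_\infty$ is $e_3^\top+T_se_4^\top$ for every gain. It follows that
$$\operatorname{tr}F_0^2-\operatorname{tr}F_\infty^2=-2T_s^2\chi.$$
By (23), no law $u=KZ(x)$ globally stabilizes the discrete-time model when $T_s^2\chi>4$. The simulations in [1] use $T_s^2\chi\approx0.033$, so this obstruction concerns much heavier loads or slower sampling.

## 6. Conclusions

For plants that are linear in a known continuous dictionary with a quadratic bound, a Hautus test over complex gains guarantees global exponential stabilizability. Under the incremental bound, a dual test describes exactly when the data and the bound guarantee tracking with preview. An MPC scheme with a fixed number of min–max iterations per sample achieves robust tracking whenever that test holds. Open questions include an efficient exact check of the dual test, the exact condition for regulation alone with time-invariant dictionaries, and the treatment of hard constraints inside the iteration.
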